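# Local Q-superlinear convergence of the reduced Hessian method is undecidable

Claude

*Autonomous unpublished manuscript*

The reduced Hessian method for equality constrained optimization, with unit steps and the exact reduced Hessian at the solution, converges 2-step Q-superlinearly but not always Q-superlinearly. It is proved that no algorithm can decide, for polynomial problems with rational coefficients and a given regular solution, whether the convergence is Q-superlinear from every nearby starting point. The problems with this property cannot even be separated from those on which the rate fails for 99 per cent of the nearby starting points. The property remains undecidable for a strongly convex quadratic objective function, quadratic constraints and one degree of freedom. On one fixed problem of this kind, Q-superlinear convergence from a given rational starting point is undecidable.

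*Key words:* Constrained Optimization, Reduced Hessian, Q-superlinear Convergence, Undecidability, Hilbert's Tenth Problem.

## 1. Introduction

We study the local solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth. Write $g=\nabla f$ and $A=\nabla c^{\mathrm T}$. Let the columns of $Y(x)$ and $Z(x)$ be orthonormal bases of the range of $A(x)$ and of the null space of $A^{\mathrm T}(x)$. A solution $x^*$ is called *regular* if $A(x^*)$ has full column rank and $Z^{\mathrm T}(x^*)W^*Z(x^*)$ is positive definite, $W^*$ being the Hessian of the Lagrangian at $x^*$. All vector norms are Euclidean unless otherwise indicated.

The reduced Hessian method sets $x_{k+1}=x_k+p_k$, where

$$B_kZ^{\mathrm T}(x_k)p_k=-Z^{\mathrm T}(x_k)g(x_k),\qquad A^{\mathrm T}(x_k)p_k=-c(x_k). \tag{1.2}$$

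Following Yuan [18], we take $B_k=Z^{\mathrm T}(x^*)W^*Z(x^*)$. In all our problems this matrix is the identity. The first equation then says that $p_k+g(x_k)$ is orthogonal to the null space of $A^{\mathrm T}(x_k)$, so the choice of $Z$ does not matter.

Near a regular solution the method converges 2-step Q-superlinearly (Powell [15], Nocedal and Overton [14]). Byrd [4] and Yuan [18] gave examples in which every second step is slow. The one-step rate can be recovered by further evaluations or further second order information; see Byrd [5], Gilbert [10], and Biegler, Nocedal and Schmid [1]. For iteration (1.2) itself, the vanishing of the cross term $Z^{\mathrm T}(x^*)W^*Y(x^*)$ is sufficient [18]. The criterion of Boggs, Tolle and Wang [3] is necessary and sufficient, but it is a condition on the whole sequence of steps. In Yuan's experiments on a single problem, 14 of 25 random starting points gave Q-superlinear convergence and 11 did not.

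These results leave open the question of which problems the method solves Q-superlinearly. We show that no criterion that can be checked from the data of the problem answers it, even approximately.

We call the method *locally Q-superlinear* if $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$ for every $x_0$ in some neighbourhood of $x^*$, finite termination being allowed. We say that $\{x_k\}$ has *slow runs* if there is an $\eta>0$ such that, for every $N$, some $k$ satisfies

$$\|x_{k+2i+1}-x^*\|\ge\eta\|x_{k+2i}-x^*\|>0,\qquad i=0,1,\ldots,N. \tag{1.3}$$

Such a sequence shows the pattern of Byrd's and Yuan's examples over arbitrarily long stretches, and it is not Q-superlinearly convergent.

Throughout, $P$ is a polynomial with integer coefficients, in $s\ge1$ variables and of degree at most $d$, where $d\ge1$. A *zero* of $P$ always means a zero in $\mathbb N^s$, with $\mathbb N=\{0,1,2,\ldots\}$. We use the negative solution of Hilbert's tenth problem in the following form (see Matiyasevich [13]).

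**Theorem.** *There are $s$ and $d$ for which the set of polynomials $P$ without a zero is not recursively enumerable. In particular no algorithm decides whether $P$ has a zero.*

Our results are as follows.

**Theorem 1.1.** *Given $P$ and a rational $\theta\in(0,1)$, one can compute a problem (1.1) with $n-m=2$ and with the regular solution $x^*=0$, in which $f$ and $c$ are polynomials with rational coefficients, of degrees at most 5 and 4. The dimension $n$ depends only on $s$ and $d$. For all sufficiently small $x_0$ the iterates converge to $x^*$, and the following statements hold.*

*(a) If $P$ has no zero, the convergence is Q-superlinear.*

*(b) If $P$ has a zero, the iterates have slow runs whenever $|w_0|\ge\theta\|x_0\|>0$, where $w_0$ is one specified component of $x_0$.*

The points excluded in (b) fill at most the fraction $n\theta$ of a ball centred at $x^*$. Hence, for a fixed $n$ and any $\epsilon\in(0,1)$, no algorithm separates the problems on which all nearby starting points give Q-superlinear convergence from those on which at most the fraction $\epsilon$ do. In particular, the property "Q-superlinear from almost every nearby starting point" is undecidable.

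**Theorem 1.2.** *Consider problems (1.1) with rational coefficients in which $f$ is a strongly convex quadratic, $c$ is quadratic, $n-m=1$, and $x^*=0$ is a regular solution.*

*(a) Given $P$, one can compute such a problem, with $n$ depending only on $s$ and $d$, on which the method is locally Q-superlinear if and only if $P$ has no zero.*

*(b) For each $s$ and $d$ there is a single such problem with the following property. Given $P$, one can compute a rational starting point from which the iterates converge to $x^*$, the convergence being Q-superlinear if and only if $P$ has no zero.*

*Both parts remain true if $B_k$ is the reduced Hessian of the Lagrangian at $x_k$, for any estimates of the multipliers.*

Undecidability is known for several questions about dynamical systems. Blondel et al. [2] treat the global stability of piecewise affine maps, and da Costa and Doria [8] treat systems defined by elementary functions. Graça, Campagnolo and Buescu [11] and Cardona, Miranda and Peralta-Salas [6] simulate Turing machines by polynomial vector fields. Xia and Zhang [17] reduce a Diophantine problem to the termination of linear loops with polynomial conditions, and they too use rotations. We borrow from Richardson [16] the idea of replacing integers by real numbers that are nearly integers.

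Those results concern where orbits go. Here every nearby orbit converges to a known point, 2-step Q-quadratically, and only the one-step rate is in question. We know of no earlier undecidability theorem for a local rate of convergence at a regular solution. By contrast, the orders of vanishing of the iterates of a dominant superattracting analytic map in two variables are very regular (Favre and Jonsson [9], Gignac and Ruggiero [12]).

The main difficulty is that Theorem 1.1(a) concerns all starting points, so the computation that we hide in the iteration cannot rely on being initialized correctly. In Section 2 we construct a rational iteration that looks for zeros of $P$ and that gives no lasting false signal along any bounded orbit. In Section 3 it is made to govern the directions of a quadratically convergent sequence. In Section 4 the cross term turns its signal into slow steps.

## 2. An iteration that searches for zeros

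Put $K=d+s$ and $\hat P(h,u)=h^dP(u/h)$, which is a polynomial in $h\in\mathbb R$ and $u\in\mathbb R^s$. Choose a rational $\gamma$ with $0<\gamma\le 1/(4(s+2)!)$, so small that the coefficients of $\gamma P$ have modulus at most one and

$$|\gamma\hat P(h,u)|\le1,\qquad |\gamma\hat P(h,u)-\gamma\hat P(h,u')|\le\|u-u'\|_\infty \tag{2.1}$$

for $h\in[0,1]$ and $u,u'\in[-2,2]^s$. Such a $\gamma$ is easily computed from the coefficients of $P$. For $0<h\le\gamma$ we have

$$h\le\tfrac1{24},\qquad 4^sh\le1,\qquad e^{-1/h}\le (s+2)!\,h^{s+2}\le\tfrac12h^{s+1}. \tag{2.2}$$

For real $t$ and complex $\chi$ define

$$\omega(t)=\frac{1+\mathrm it}{1-\mathrm it}=e^{2\mathrm i\arctan t},\qquad \nu(\chi)=\frac{2\chi}{1+|\chi|^2}.$$

Note that $|\nu(\chi)|\le1$, and that $\nu(\chi)=\chi$ if $|\chi|$ is 0 or 1.

The state of the iteration is

$$\xi=(\varepsilon,\chi_0,\ldots,\chi_s,\zeta,b,v_1,\ldots,v_s,\sigma),$$

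where $\varepsilon$ and $\sigma$ are real and the other entries are complex. We regard $\xi$ as a vector in $\mathbb R^q$, $q=4s+8$. It determines the quantities

$$h=\gamma\,(\operatorname{Re}\nu(\chi_0))^2,\qquad u_i=\operatorname{Re}\nu(\chi_i)\quad(1\le i\le s),\qquad \rho=1-h^{2K+3},$$

$$\mu=h^{2d+4}\big(|v_1\cdots v_s|^2-h^{2s+1}\big)-\big(\gamma\hat P(h,u)\big)^2. \tag{2.3}$$

Thus $0\le h\le\gamma$ and $|u_i|\le1$ always. Let $\xi^+=\psi(\xi)$ be given by

$$\begin{aligned}
\varepsilon^+&=\varepsilon/(1+\varepsilon^{2s+2}),\\
\chi_i^+&=\omega(\varepsilon^{i+1})\,\nu(\chi_i), && 0\le i\le s,\\
\zeta^+&=\omega(h^{K+1})\,\nu(\zeta),\\
b^+&=(1-h)\,\nu(\zeta)\,b+h,\\
v_i^+&=\rho\,\omega(h^Ku_i)\,v_i+(1-\rho)\,b, && 1\le i\le s,\\
\sigma^+&=\big((1+\mu)^2\sigma+\varepsilon^2\big)/(1+\sigma^2).
\end{aligned} \tag{2.4}$$

Let $\xi^*$ be the state with $\varepsilon=\frac12$, $\chi_i=\zeta=\sigma=1$ and $b=v_i=0$.

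The variables have the following roles. The $\chi_i$ move the candidate $u/h$ around ever more slowly. The variable $b$ contains all the harmonics of the rotation of $\zeta$, and $v_i$ resonates with one of them only if $u_i/h$ is close to an integer. The signal $\sigma$ grows only if all the $v_i$ resonate and $P$ is small at the candidate.

The rational functions with rational coefficients whose denominators are at least one on $\mathbb R^q$ are closed under addition, multiplication and $t\mapsto1/(1+t^2)$. Therefore

$$\psi=\Pi/\Delta,\qquad \Delta\ge1\text{ on }\mathbb R^q, \tag{2.5}$$

where $\Pi$ and $\Delta$ are computable polynomials with rational coefficients, whose degrees are bounded in terms of $s$ and $d$.

We call a bounded two-sided orbit $\{\xi_j: j\in\mathbb Z\}$ of $\psi$ *steady* if $\varepsilon=0$ along it and each of $|\chi_0|,\ldots,|\chi_s|,|\zeta|$ is constantly 0 or constantly 1. On a steady orbit $\chi=(\chi_0,\ldots,\chi_s)$, $h$ and $u$ are constant.

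**Lemma 2.1.** *If $P$ has no zero, then $-2\le\mu\le0$ on every steady orbit. If $P$ has a zero, there is a point $\chi^\sharp$ with $|\chi_i^\sharp|=1$ for all $i$, such that $\mu>0$ on every steady orbit with $\chi=\chi^\sharp$ and $|\zeta|=1$.*

**Proof.** If $h=0$ then $-1\le\mu\le0$ by (2.1). Suppose $h>0$, and put $\omega_0=\omega(h^{K+1})$ and $\omega_i=\omega(h^Ku_i)$. Then $\zeta_j=\zeta_0\omega_0^j$. The recurrences for $b$ and $v_i$ are contractions, so their bounded two-sided solutions are unique. They are

$$b_j=h\sum_{l\ge0}(1-h)^l\zeta_{j-1}\cdots\zeta_{j-l}=\sum_{l\ge0}\hat b_l\,\omega_0^{lj},\qquad |\hat b_l|=h(1-h)^l|\zeta_0|^l,$$

$$v_{i,j}=\sum_{l\ge0}\hat b_l\,T_{il}\,\omega_0^{lj},\qquad T_{il}=\frac{1-\rho}{\omega_0^l-\rho\,\omega_i}. \tag{2.6}$$

As $|T_{il}|\le1$ and $\sum|\hat b_l|\le1$, we have $|v_{i,j}|\le1$. Also $\mu\ge-2$ by (2.1).

We claim that the terms of (2.6) whose index satisfies

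$$|lh-u_i|\ge\tfrac12h^{d+1} \tag{2.7}$$

have moduli that sum to at most $h^{s+1}$. By (2.2), the terms with $l>h^{-2}$ contribute at most $(1-h)^{h^{-2}}\le\frac12h^{s+1}$. For $l\le h^{-2}$ write $\omega_0^l/\omega_i=e^{2\mathrm i\Theta}$, where

$$\Theta=l\arctan(h^{K+1})-\arctan(h^Ku_i).$$

Then $|\Theta|\le2h^{K-1}\le\frac1{12}$. The inequality $|t-\arctan t|\le|t|^3/3$ and the relation $2K\ge d+2$ give

$$|\Theta-h^K(lh-u_i)|\le h^{3K}\le\tfrac14h^{K+d+1}.$$

So (2.7) implies $|\omega_0^l-\rho\omega_i|\ge|\sin2\Theta|\ge|\Theta|\ge\frac14h^{K+d+1}$. Hence $|T_{il}|\le4h^{s+2}\le\frac12h^{s+1}$, which proves the claim.

Let $P$ have no zero. If for some $i$ condition (2.7) holds for all $l\in\mathbb N$, then $|v_1\cdots v_s|^2\le h^{2s+2}$, so $\mu\le0$. Otherwise there is an $l\in\mathbb N^s$ with $\|u-hl\|_\infty<\frac12h^{d+1}$. Now

$$|\gamma\hat P(h,hl)|=\gamma h^d|P(l)|\ge h^{d+1},$$

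so (2.1) gives $|\gamma\hat P(h,u)|\ge\frac12h^{d+1}$. Thus $\mu\le h^{2d+4}-\frac14h^{2d+2}\le0$.

Finally let $P(l^*)=0$. For small $h>0$, the values $h$ and $u=hl^*$ arise from a point $\chi^\sharp$ whose components have modulus one, and $\hat P(h,u)=0$. Every $l\ne l_i^*$ satisfies (2.7). For $l=l_i^*$ we have $\Theta=O(h^{3K+3})=o(1-\rho)$ as $h\to0$. Hence $|T_{il}|\to1$, and $|\hat b_l|/h\to1$ if $|\zeta_0|=1$. For sufficiently small $h$ it follows that $|v_{i,j}|\ge h/2$ for all $i$ and $j$, and that

$$\mu\ge h^{2d+4}\big((h/2)^{2s}-h^{2s+1}\big)>0.\qquad\square$$

The next lemma allows errors in the iteration, because the optimization method will imitate $\psi$ only approximately.

**Lemma 2.2.** *(a) If $P$ has no zero, then $\sigma_j\to0$ for every bounded sequence $\{\xi_j\}$ such that $\xi_{j+1}-\psi(\xi_j)\to0$.*

*(b) There is a $\delta>0$ such that every sequence with*

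$$\|\xi_0-\xi^*\|\le\delta,\qquad \|\xi_{j+1}-\psi(\xi_j)\|\le2^{-j}\delta \tag{2.8}$$

*satisfies $\|\xi_j\|_\infty\le4$ for all $j$. If moreover $P$ has a zero, there is an $\eta>0$ such that $\sigma_j\ge\eta$ on arbitrarily long blocks of consecutive indices.*

**Proof.** Consider first any bounded sequence with $\xi_{j+1}-\psi(\xi_j)\to0$, and let $\Omega$ be its set of limit points. This set is compact and $\psi(\Omega)=\Omega$, so each of its points lies on a two-sided orbit in $\Omega$. A point of $\Omega$ at which $|\varepsilon|$ is greatest has a predecessor in $\Omega$. Since $\psi$ strictly reduces any nonzero $|\varepsilon|$, it follows that $\varepsilon=0$ on $\Omega$.

The modulus $t_j$ of $\chi_i$, or of $\zeta$, satisfies $t_{j+1}=2t_j/(1+t_j^2)+o(1)$. For $0<a<\frac12$, the map $t\mapsto2t/(1+t^2)$ sends $[a,2]$ into a compact subset of $(a,1]$. So either $t_j\to0$, or all limit points of $\{t_j\}$ lie in some interval $[a,1]$. In the second case the least limit point $t$ satisfies $t\ge2t/(1+t^2)$, so $t_j\to1$. Hence $\Omega$ is a union of steady orbits.

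If $P$ has no zero, Lemma 2.1 gives $|\sigma^+|\le|\sigma|/(1+\sigma^2)$ on $\Omega$. The argument used for $\varepsilon$ shows that $\sigma=0$ on $\Omega$, which proves (a).

Now assume (2.8), with $\delta$ small. The moduli of $\chi_i$ and $\zeta$ stay in $[\frac12,1+\delta]$. We have $|b^+|\le\max\{|b|,1\}$ and $|v_i^+|\le\max\{|v_i|,|b|\}$, and the errors sum to at most $2\delta$. Therefore $|b|\le1+2\delta$ and $|v_i|\le1+4\delta\le2$ throughout. Similarly $|\varepsilon|\le1$. By (2.1) and (2.2) we have $-2\le\mu\le1$, so $|\sigma_j|\le3+\delta\le4$. This proves the bound on $\xi_j$.

Put $N=2s+2$ and $a_j=\varepsilon_j^{-N}$. An exact step replaces $a\ge1$ by $a(1+1/a)^N$, which lies in $[a+N,\,a+2^N-1]$. As long as $a_j=O(j+1)$, the error in (2.8) keeps $\varepsilon_{j+1}$ positive and changes $a_{j+1}$ by $O(2^{-j}\delta(j+1)^2)$, which is less than one. By induction $1\le a_{j+1}-a_j\le2^N$. Thus $\varepsilon_j$ is positive and decreasing, and it lies between two positive multiples of $(j+1)^{-1/N}$. In particular $2^{-j}\delta\le\varepsilon_j^2/34$ if $\delta$ is small. Another induction gives $\sigma_j>0$ and

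$$\sigma_{j+1}\ge\frac{(1+\mu_j)^2\sigma_j}{1+\sigma_j^2}+\frac{\varepsilon_j^2}{34}. \tag{2.9}$$

At step $j$ the argument of $\chi_i$ advances by $(2+o(1))\varepsilon_j^{i+1}$, and $\sum_j\varepsilon_j^{s+1}=\infty$. Take arcs $I_0,\ldots,I_s$ of the unit circle, all of the same small length $a$. There are arbitrarily late blocks of indices during which $\arg\chi_s$ stays in $I_s$ and advances by at least $a/2$. During a sufficiently late block $\arg\chi_{s-1}$ makes many complete turns, because its increments are larger by a factor that tends to infinity. So there is a sub-block during which $\arg\chi_{s-1}$ stays in $I_{s-1}$ and advances by at least $a/2$. Continuing down to $\chi_0$, and using $|\chi_i|\to1$, we find that every point of the torus $|\chi_0|=\cdots=|\chi_s|=1$ is a limit point of the sequence of vectors $\chi$.

Suppose that $P$ has a zero. By Lemma 2.1, $\mu>0$ at each point of $\Omega$ with $\chi=\chi^\sharp$. By compactness there are a neighbourhood $\mathcal U$ of $\chi^\sharp$ and a number $\eta\in(0,\frac15]$ such that $\mu_j\ge\eta^2$ whenever $j$ is large and $\chi$ lies in $\mathcal U$ at step $j$. For these $j$, (2.9) and $\sigma_j\le4$ give

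$$\sigma_{j+1}\ge\min\{(1+\eta^2)\sigma_j,\ \eta\}.$$

Since $\chi^\sharp$ is a limit point, there are a constant $a'>0$ and infinitely many $J$ such that $\chi$ lies in $\mathcal U$ for $J\le j\le J+a'/\varepsilon_J$. By (2.9), $\sigma_J\ge\varepsilon_J^2/34$. Hence $\sigma_j$ reaches $\eta$ within $O(\log(1/\varepsilon_J))$ steps, and it remains at least $\eta$ for the rest of the block. $\square$

## 3. A quadratic map

Choose an even $L\ge2$, depending only on $s$ and $d$, such that $D=2^L$ exceeds the degrees of $\Pi$ and $\Delta$ by at least two. Write the vectors of $V_0=\mathbb R^{q+2}$ as $U=(r,a,t)$, with $a\in\mathbb R^q$, and put

$$G(U)=\big(r^D\Delta(a/r),\ r^D\Pi(a/r),\ \kappa\|U\|^D\big),\qquad \kappa=\tfrac12(2+16q)^{-D/2}. \tag{3.1}$$

This is a homogeneous polynomial map of degree $D$. Its first $q+1$ components are divisible by $r^2$, and it acts on $\xi=a/r$ as $\psi$ does. The choice of $\kappa$ ensures that, if $\|a/r\|_\infty\le4$ and $|t|\le|r|$, then

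$$\|U\|^2\le(2+16q)r^2,\qquad G_1(U)\ge r^D,\qquad 0\le G_{q+2}(U)\le\tfrac12r^D. \tag{3.2}$$

We put $U^*=(1,\xi^*,\frac12)$.

Next we factorize $G$ into $L$ quadratic maps. Let $V_i$ be the $2^i$-fold tensor power of $V_0$, for $0\le i\le L-1$, and take the indices of these spaces modulo $L$. For $i\le L-2$ define $F_i:V_i\to V_{i+1}$ by $F_i(v)=v\otimes v$. Every monomial of degree $D$ in $U$ is a product of two coordinates of $U^{\otimes D/2}$. So there is a homogeneous quadratic map $F_{L-1}:V_{L-1}\to V_0$, with rational coefficients and with last component $\kappa\|v\|^2$, such that

$$F_{L-1}(U^{\otimes D/2})=G(U).$$

For some computable rational $M\ge1$, all these maps satisfy $\kappa\|v\|^2\le\|F_i(v)\|\le M\|v\|^2$.

Let $V=V_0\oplus\cdots\oplus V_{L-1}$. The components $y^{(i)}$ of $y\in V$ will be called its layers. Define $F:V\to V$ by $F(y)^{(i+1)}=F_i(y^{(i)})$. Then

$$\kappa L^{-1/2}\|y\|^2\le\|F(y)\|\le M\|y\|^2. \tag{3.3}$$

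Let $\ell_i$ be a coordinate function on $V_i$ such that $\ell_i(U^{\otimes2^i})=a_qr^{2^i-1}$. When $r\neq0$ this value is $\sigma r^{2^i}$, where $\sigma$ is the last entry of $a/r$. We read the signal from the even layers only, by the linear function

$$\ell(y)=\sum_{i\text{ even}}\ell_i(y^{(i)}).$$

**Lemma 3.1.** *Suppose that $P$ has no zero. If $y_k\ne0$, $y_k\to0$ and $y_{k+1}=F(y_k)+O(\|y_k\|^3)$, then $\ell(y_k)=o(\|y_k\|)$.*

**Proof.** We shall twice use the following fact. A nonnegative sequence that satisfies $\phi_{k+1}\le C\phi_k^2+o(1)$ either tends to zero or is eventually bounded away from zero. Indeed, if it is below $1/(2C)$ at a sufficiently late index, then it stays there and tends to zero.

Fix $i_0$ and put $v_k=y_k^{(k+i_0)}$. These $L$ sequences together contain all the layers, so it suffices to prove $\ell_i(v_k)=o(\|y_k\|)$, where $i\equiv k+i_0$ modulo $L$. By (3.3) the fact above applies to $\|v_k\|/\|y_k\|$. If this ratio tends to zero, there is nothing more to prove.

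Otherwise $v_{k+1}=F_i(v_k)+o(\|v_k\|^2)$. Let $U_j=(r_j,a_j,t_j)$ be the successive terms of $\{v_k\}$ that lie in $V_0$. The term that comes $i<L$ steps after $U_j$ is $U_j^{\otimes2^i}+o(\|U_j\|^{2^i})$, and

$$U_{j+1}=G(U_j)+o(\|U_j\|^D). \tag{3.4}$$

It is therefore enough to show that the last entry of $a_j$ is $o(\|U_j\|)$.

Put $\phi_j=|r_j|/\|U_j\|$. Since $\|G(U)\|\ge\kappa\|U\|^D$, and the first $q+1$ components of $G$ are divisible by $r^2$, we have

$$\phi_{j+1}\le\frac{\|(r_{j+1},a_{j+1})\|}{\|U_{j+1}\|}\le C\phi_j^2+o(1).$$

If $\phi_j\to0$, this shows that $a_j=o(\|U_j\|)$. If $\phi_j$ is eventually bounded away from zero, then $\xi_j=a_j/r_j$ is bounded for large $j$. In that case (3.4) and $\Delta\ge1$ give $\xi_{j+1}-\psi(\xi_j)\to0$. So $\sigma_j\to0$ by Lemma 2.2(a), and the last entry $\sigma_jr_j$ of $a_j$ is again $o(\|U_j\|)$. $\square$

**Lemma 3.2.** *Suppose that $P$ has a zero, and put $\kappa_0=\kappa^2/(8M)$. For each $C>0$ there is a $\delta_1>0$ with the following property. Assume that $\|y_{k+1}-F(y_k)\|\le C\|y_k\|^5$ for all $k\ge0$, and that*

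$$y_0^{(0)}=\tau(U^*+e),\quad 0<\tau\le\delta_1,\quad\|e\|\le\delta_1,\qquad \|y_0-y_0^{(0)}\|\le\kappa_0\|y_0^{(0)}\|^2. \tag{3.5}$$

*Then $y_k\neq0$, $y_k\to0$, and $\ell(y_k)=O(\|y_k\|^2)$ for odd $k$. Further, there is an $\eta'>0$ such that $|\ell(y_k)|\ge\eta'\|y_k\|$ for all even $k$ in arbitrarily long blocks of indices.*

**Proof.** Let $\alpha_k=\|y_k^{(k)}\|$, and let $\alpha_k'$ be the norm of the remaining layers of $y_k$. Suppose that $\alpha_k>0$ is small and that $\alpha_k'\le\kappa_0\alpha_k^2$. Then $\|y_k\|\le2\alpha_k$, and

$$\tfrac12\kappa\alpha_k^2\le\alpha_{k+1}\le2M\alpha_k^2\le\tfrac12\alpha_k,$$

$$\alpha_{k+1}'\le M\kappa_0^2\alpha_k^4+32C\alpha_k^5\le\tfrac14\kappa_0\kappa^2\alpha_k^4\le\kappa_0\alpha_{k+1}^2.$$

By induction these inequalities hold for all $k$. Because $L$ is even, $\ell(y_k)$ involves only the remaining layers when $k$ is odd. This gives the first assertions.

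Put $U_j=(r_j,a_j,t_j)=y_{jL}^{(0)}$ and $\xi_j=a_j/r_j$. We have $\|U_j\|\le2^{-j}\|U_0\|$, and, with constants that do not depend on the sequence,

$$y_{jL+i}^{(i)}=U_j^{\otimes2^i}+O(\|U_j\|^{2^i+1}),\qquad U_{j+1}=G(U_j)+O(\|U_j\|^{D+1}).$$

If $\|\xi_j\|_\infty\le4$ and $|t_j|\le|r_j|$, then (3.2) shows that $\xi_{j+1}=\psi(\xi_j)+O(\|U_j\|)$ and $|t_{j+1}|\le|r_{j+1}|$. The bound of Lemma 2.2(b) also applies to finite sequences, since they can be continued by exact steps. So, for small $\delta_1$, induction shows that $\{\xi_j\}$ satisfies (2.8) and that (3.2) applies to every $U_j$.

For $k=jL+i$, with $i$ even and $0\le i<L$, we obtain $\ell(y_k)=\sigma_jr_j^{2^i}+o(\|y_k\|)$. Here $|r_j|^{2^i}$ is at least a fixed positive multiple of $\|y_k\|$. The last assertion now follows from Lemma 2.2(b). $\square$

## 4. The examples

**Proof of Theorem 1.2.** Let $x=(y,z)\in V\times\mathbb R$ and

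$$f(x)=\tfrac12\|y\|^2+\tfrac12\big(z-\ell(y)\big)^2,\qquad c(x)=y+F(y). \tag{4.1}$$

The origin is a regular solution, with zero multipliers. Wherever $A(x)$ has full rank, the null space of $A^{\mathrm T}(x)$ is the $z$-axis. The second derivative of the Lagrangian with respect to $z$ is one for all $x$ and all multipliers. So $B_k=1$ in both versions of the method. Since $F'(y)y=2F(y)$, equations (1.2) become

$$y_{k+1}=\big(I+F'(y_k)\big)^{-1}F(y_k),\qquad z_{k+1}=\ell(y_k). \tag{4.2}$$

The iterates converge to zero from all nearby starting points, and $y_{k+1}=F(y_k)+O(\|y_k\|^3)$.

Suppose that $P$ has no zero. If some $y_k$ vanishes, then $x_{k+1}=0$. Otherwise Lemma 3.1 gives

$$\|x_{k+1}\|\le\|y_{k+1}\|+|\ell(y_k)|=o(\|x_k\|).$$

Hence the method is locally Q-superlinear.

Now, for any $P$, take $y_0=\tau U^*\in V_0$ and $z_0=0$, where $\tau>0$ and $M\|y_0\|\le\frac12$. If $y$ lies in a single layer $V_i$, then $F'(y)$ maps $V_i$ into $V_{i+1}$ and annihilates the other layers. Therefore $F'(y)^2=0$ and $F'(y)F(y)=0$. It follows that (4.2) is well defined, that $y_{k+1}=F(y_k)$ exactly, and that $y_k\to0$.

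Thus $y_{jL+i}=U_j^{\otimes2^i}$ for $0\le i<L$, where $U_{j+1}=G(U_j)$ and $\xi_j=a_j/r_j$ is the exact orbit of $\xi^*$. By Lemma 2.2(b) and induction, (3.2) applies to every $U_j$. For odd $k$ we have $z_{k+1}=0$, so $\|x_{k+1}\|=o(\|x_k\|)$. For even $k=jL+i$ we have $\|x_k\|=\|y_k\|=\|U_j\|^{2^i}$ and

$$\frac{\|x_{k+1}\|}{\|x_k\|}=|\sigma_j|\left(\frac{|r_j|}{\|U_j\|}\right)^{2^i}+o(1), \tag{4.3}$$

where the quotient in parentheses is bounded away from zero. By Lemma 2.2, this sequence converges Q-superlinearly if $P$ has no zero, and it has slow runs if $P$ has a zero. Since $\tau$ may be arbitrarily small, part (a) is proved.

For part (b), observe that $P$ enters (2.4) only through $\gamma$ and the coefficients of $\gamma P$. Adjoin these numbers to the state, as further variables that $\psi$ leaves unchanged, keeping $\sigma$ as the last entry. The enlarged map still has the form (2.5), and it depends only on $s$ and $d$. So does the problem (4.1) that is built from it.

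Only the initial state $\xi^*$ now depends on $P$. Its exact orbit is the previous one, with constant entries of modulus at most one appended. Hence (4.3) and its consequences hold for the starting point $(\tau U^*,0)$, and a suitable rational $\tau$ can be computed. $\square$

The slow starting points just found lie in a proper subspace. To prove Theorem 1.1, we use a second cross term to carry most starting points into the region (3.5) in two steps. As in [18], we prescribe the step first and then solve for the functions. The solution is obtained degree by degree, as in Poincaré's linearization of a vector field.

Let $X=(y,w,z)\in V\times\mathbb R\times\mathbb R$. Regard $U^*$ as an element of $V$, and for a positive integer $\beta$ put

$$\Psi(X)=\big(F(y)+z^2U^*,\ 0,\ \beta w\big). \tag{4.4}$$

**Lemma 4.1.** *One can compute polynomials with rational coefficients,*

$$\tilde f(X)=\tfrac12z^2-\beta wz+O(\|X\|^3),\qquad c(X)=(y,w)+O(\|X\|^2),$$

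*of degrees at most 5 and 4, such that the last component of $c$ is $w$, and such that the method (1.2) for $\tilde f$ and $c$ gives $X_{k+1}=\Psi(X_k)+O(\|X_k\|^5)$.*

**Proof.** Put $\bar p=\Psi(X)-X$, and let $\Psi_2$ be the quadratic part of $\Psi$. We seek $c=c_1+\cdots+c_4$, with $c_j$ homogeneous of degree $j$ and $c_1=(y,w)$, such that

$$c'(X)\bar p+c(X)=O(\|X\|^5). \tag{4.5}$$

The linear terms of (4.5) cancel. The terms of degree $j=2,3,4$ cancel if

$$\Big(1-j+\beta w\frac{\partial}{\partial z}\Big)c_j=-c_{j-1}'\,\Psi_2.$$

The operator $w\,\partial/\partial z$ is nilpotent on the homogeneous polynomials of degree $j$. So these equations have unique solutions, with rational coefficients. The last component of $c_1'\Psi_2$ is zero, so the last components of $c_2$, $c_3$ and $c_4$ vanish.

Near the origin the null space of $c'(X)$ is spanned by a vector $T(X)$ whose $z$-component is one. The Taylor coefficients of $T$ are rational, and $T(0)$ is the unit vector along the $z$-axis. We seek $\tilde f=f_2+\cdots+f_5$, with $f_j$ homogeneous of degree $j$, such that

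$$T(X)^{\mathrm T}\big(\nabla\tilde f(X)+\bar p\big)=O(\|X\|^5). \tag{4.6}$$

The linear terms cancel if $f_2=\frac12z^2-\beta wz$. For $j=3,4,5$, the terms of degree $j-1$ prescribe $\partial f_j/\partial z$ in terms of $f_2,\ldots,f_{j-1}$. We obtain $f_j$ by integrating with respect to $z$.

The reduced Hessian at the origin is one, so the step of the method makes the left-hand sides of (4.5) and (4.6) zero when it is substituted for $\bar p$. The matrix of this linear system is nonsingular at the origin. Hence the step differs from $\bar p$ by $O(\|X\|^5)$. $\square$

**Proof of Theorem 1.1.** Choose a rational $M_1>M+\|U^*\|$, and a positive integer $\beta$ such that

$$\kappa_0(\beta\theta)^4>MM_1^2. \tag{4.7}$$

Take $\tilde f$ and $c$ from Lemma 4.1, and write $c=(\tilde c,w)$. With one more variable $\bar z$, let $x=(X,\bar z)$ and

$$f(x)=\tilde f(X)+\tfrac12\bar z^2-\bar z\,\ell(\tilde c(X)). \tag{4.8}$$

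The constraints are $c(X)=0$. Then $n-m=2$, the origin is a regular solution with zero multipliers, and $Z^{\mathrm T}(x^*)W^*Z(x^*)=I$.

The null space of $A^{\mathrm T}(x)$ is spanned by $(T(X),0)$ and the $\bar z$-axis. As $c'T=0$, the last term of (4.8) does not affect the step in $X$. Therefore

$$X_{k+1}=\Psi(X_k)+O(\|X_k\|^5),\qquad w_{k+1}=0,\qquad \bar z_{k+1}=\ell(\tilde c(X_k))=\ell(y_k)+O(\|X_k\|^2). \tag{4.9}$$

In particular $x_{k+1}=O(\|x_k\|)$ and $x_{k+2}=O(\|x_k\|^2)$, so the iterates converge to zero when $x_0$ is small.

The last coordinate of layer 0 of $F(y)+z^2U^*$ is $\kappa\|y^{(L-1)}\|^2+\frac12z^2$, and layer $i+1$ has norm $\|y^{(i)}\|^2$ for $i\le L-2$. For $k\ge1$ we have $w_k=0$. It follows that $\|y_{k+1}\|$ is at least a fixed positive multiple of $\|X_k\|^2$, and that $z_{k+1}=O(\|X_k\|^5)$. So for $k\ge2$, with constants independent of $x_0$,

$$z_k=O(\|y_k\|^{5/2}),\qquad y_{k+1}=F(y_k)+O(\|y_k\|^5),\qquad \bar z_{k+1}=\ell(y_k)+O(\|y_k\|^2). \tag{4.10}$$

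Suppose that $P$ has no zero. If $y_k=0$ for some $k\ge2$, then $x_{k+1}=0$. Otherwise (4.10) and Lemma 3.1 give

$$\|x_{k+1}\|\le|\ell(y_k)|+O(\|y_k\|^2)=o(\|x_k\|).$$

This proves (a).

Suppose that $P$ has a zero. Let $R=\|x_0\|>0$ be small, and let $|w_0|\ge\theta R$. By (4.9),

$$\|y_1\|\le M_1R^2,\qquad z_1=\beta w_0+O(R^5),\qquad y_2=z_1^2U^*+F(y_1)+O(R^5).$$

Thus $y_2^{(0)}=z_1^2(U^*+O(R^2))$. As $\|U^*\|>1$, we have $\|y_2^{(0)}\|\ge(\beta\theta R)^2$ for small $R$. The other layers of $y_2$ together have norm at most $MM_1^2R^4+O(R^5)$. By (4.7), $y_2$ satisfies the conditions (3.5) when $R$ is sufficiently small. In view of (4.10), Lemma 3.2 applies to the sequence $\{y_{k+2}\}$.

For even $k\ge4$, that lemma and (3.3) give

$$\bar z_k=\ell(y_{k-1})+O(\|y_{k-1}\|^2)=O(\|y_{k-1}\|^2)=O(\|y_k\|).$$

Hence $\|x_k\|=O(\|y_k\|)$. On the other hand,

$$\|x_{k+1}\|\ge|\bar z_{k+1}|\ge|\ell(y_k)|-O(\|y_k\|^2).$$

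The last assertion of Lemma 3.2 now gives (1.3), which proves (b). $\square$

## 5. Remarks

The results concern the rate along each orbit, which is the usual meaning of Q-superlinear convergence. The uniform estimate $\|x_1-x^*\|=o(\|x_0-x^*\|)$, as $x_0\to x^*$, is easy to test. By the formula for the Jacobian of the iteration in [18, Section 3], it holds if and only if the cross term is zero. The cross term is nonzero in all our examples, so the undecidability lies wholly in the gap between these two notions.

Theorem 1.2 covers some other algorithms, because they generate the same iterates on (4.1). One is the method of Coleman and Conn [7] with $B_k=1$, if $x_k$ denotes the point at which the gradient is evaluated: its extra evaluation of $c$ changes nothing, since $c$ does not depend on $z$. Another is iteration (1.2) with $B_0=1$ and a secant update that takes the difference of gradients along the null space step, the update being skipped when that step is zero. It keeps $B_k=1$. The multipliers in our examples are zero, but by [18, Lemma 3.1] they can be given any rational values without changing the iterates, by adding a linear combination of the constraints to $f$. This may destroy the convexity of $f$.

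By Theorem 1.2(a), the quadratic problems on which the method is locally Q-superlinear do not form a recursively enumerable set. So no effective list of checkable sufficient conditions, finite or infinite, can cover them all. Moreover, if the axioms ZFC of set theory are consistent, there is a problem (4.1) on which the method is locally Q-superlinear although ZFC cannot prove it. Indeed, ZFC proves Theorem 1.2 and verifies any zero of $P$. If it also proved every true instance of local Q-superlinear convergence for (4.1), a search through its proofs would enumerate the polynomials that have no zero.

Finally we note what has not been proved. The arithmetic is exact, the coefficients are special, and the fixed dimension is very large. Nothing is claimed about small dimensions or generic problems. The constant $\eta$ in (1.3) may be extremely small, and the slow steps are shown to occur in arbitrarily long runs, not on every second iteration as in [4] and [18]. It would be interesting to know the least dimension in which local Q-superlinear convergence is undecidable.
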